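# On Revising Consumption Targets to Restore Time Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who minimizes the risk of missing consumption targets may abandon her optimal plan once information arrives. We determine when this can be prevented by revising the targets while leaving the decision criterion unchanged. We consider two or more consumption periods and finitely many outcomes. The criteria are law invariant, nondegenerate, and satisfy the axioms of the Consumption Shortfall Risk (CSR) criterion of Chen, Long and Sim, except that period-wise additivity and order invariance are not required. Among them, the criteria that admit suitable revisions in every finite decision problem form a one-parameter family, up to period weights. For $2\le p<\infty$ the criterion is an $\ell_p$ norm of indices built from lower partial moments of order $p$. For $p=\infty$ it is the largest Aumann–Serrano index over the periods. In particular, no law invariant, nondegenerate CSR criterion admits such revisions. The criteria in the family obey an exact chain rule, which gives explicit target updates under which repeated re-optimization on a finite scenario tree attains the pre-committed optimum.

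**Keywords:** targets, time consistency, riskiness index, dynamic programming

# 1 Introduction

Firms plan against targets, and they reset those targets as the year unfolds. After a poor quarter, a manager held to the original figures may take risks that the firm would have rejected at the outset. After a good quarter, she may give up gains on which the plan relied. A well chosen revision should bring her later choices into line with the firm's initial objective. Whether such a revision exists depends on how she measures the risk of missing a target.

Building on Brown and Sim (2009) and Aumann and Serrano (2008), Chen, Long and Sim (2015) introduce the *Consumption Shortfall Risk* (CSR) criterion for multi-period targets. They identify four limitations. It is unclear how targets should depend on the state. Optimal policies can be time inconsistent. Under frictionless financing all risk is pushed to the last period. Finally, correlation across periods is ignored. The first two limitations suggest a single question: *for which criteria can state dependent targets remove the time inconsistency?*

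Restoring consistency by updating the objective is an established idea. Machina (1989) and Hanany and Klibanoff (2007) let updated preferences depend on the original problem. Pflug and Pichler (2016) update risk levels, Karnam et al. (2017) and Kováčová and Rudloff (2021) update utilities or scalarization weights, and Shapiro and Li (2026) construct conditional risk measures that fit a given policy. These works supply updates for a given objective. We allow only the targets to move, and classify the objectives for which that is enough.

The closest classifications allow no such freedom. Weber (2006) links dynamic consistency to shortfall risk measures. Kupper and Schachermayer (2009) show that law invariant, relevant risk measures with the tower property are entropic, and Beiglböck et al. (2026) prove this with only two periods. Stadje (2018) shows that variance is, up to scale, the only law invariant deviation measure obeying the recursion of the conditional variance formula. The last three results assume a particular recursion and a translation property. We assume neither, and the revised targets may depend arbitrarily on the decision problem.

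Our main result, Theorem 1, answers the question for law invariant, nondegenerate criteria over at least two periods, under the CSR axioms other than additivity and order invariance. Write $X_t$ for consumption in excess of its target in period $t$. Up to period weights, the criteria that target revision makes consistent are exactly

$$\Big(\sum_t\ \sup_{b\ge0}\big\{\mathbb E(b-X_t)_+^p-b^p\big\}\Big)^{1/p},\quad 2\le p<\infty,\qquad\text{and}\qquad \max_t R(X_t),$$

where $R$ is the Aumann–Serrano index. Variance appears at one end of this family and the entropic measure at the other, with a continuum of criteria between them. The theorem bears on all four limitations. These criteria come with explicit target updates, need no commitment beyond those updates, and can gain from spreading risk over time. Their indifference to correlation, however, is forced by the axioms.

Section 2 sets up the model and proves the classification. Section 3 treats multi-stage problems and financing. Section 4 discusses limitations and Section 5 concludes. The longest step of the proof is in the Appendix.

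**Notations:** The probability space is atomless, and $\mathcal V$ is the set of random variables taking finitely many values. A *profile* is an element of $\mathcal V^T$. The letters $V,W,X,Y,Z$ denote profiles and $U$ a scalar random variable. Vector inequalities hold componentwise and almost surely. We write $e_t$ for the unit vectors, $\mathbf 1$ for the vector of ones, $1_E$ for an indicator and $\delta_x$ for a point mass. The profile $X\oplus_\pi Z$ equals $X$ on an independent event of probability $\pi\in(0,1)$ and $Z$ otherwise. We call $X$ and $Z$ its *branches*.

# 2 Influence of target revisions on time consistency

A profile records the present values of consumption in excess of the initial targets. Raising the targets by $\tau\in\mathbb R^T$ turns $X$ into $X-\tau$.

**Definition 1** *A function $\psi:\mathcal V^T\to[0,\infty]$ is a* target criterion *if it has the following properties, where $\psi_t(U)=\psi(Ue_t)$.*

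- (P1) *Monotonicity: $X\ge Y$ implies $\psi(X)\le\psi(Y)$.*
- (P2) *Attainment content: $\psi(0)=0$, and if $X_t\ge0$, replacing $X_t$ by $0$ leaves $\psi(X)$ unchanged.*
- (P3) *Starvation aversion: $\psi(X)=\infty$ if $X_t<0$ for some $t$.*
- (P4) *Subadditivity: $\psi(X+Y)\le\psi(X)+\psi(Y)$.*
- (P5) *Positive homogeneity: $\psi(\lambda X)=\lambda\psi(X)$ for $\lambda>0$.*
- (P6) *Right continuity: $\psi(X+\epsilon\mathbf 1)\to\psi(X)$ as $\epsilon\downarrow0$.*
- (P7) *Law invariance: $\psi(X)$ depends only on the joint law of $X$.*
- (P8) *Nondegeneracy: each $\psi_t$ takes some value in $(0,\infty)$.*

A CSR criterion is one that satisfies (P1)–(P6), is symmetric in the periods, and is period-wise additive: $\psi(X)=\sum_t\psi_t(X_t)$. Every utility based CSR criterion is law invariant.

**Lemma 1** *A target criterion has the following properties.*

*(a) $\psi(\mathbb E[X|\mathcal G])\le\psi(X)$ for every finite $\sigma$-algebra $\mathcal G$. Hence $\psi(X)<\infty$ implies $\mathbb EX\ge0$.*

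*(b) If uniformly bounded $X_n$ converge to $X$ in probability, then $\psi(X)\le\liminf\psi(X_n)$.*

*(c) $\psi(X)\ge\psi_t(X_t)$ for every $t$.*

**Proof :** For uniform convergence, (b) follows from (P1) and (P6). For (a), law invariance lets us write $X$, on each atom of $\mathcal G$, as a step function of a uniform variable $\zeta$ independent of $\mathcal G$. Replacing $\zeta$ by $\zeta+j/n \bmod 1$, for $j=1,\dots,n$, gives $n$ profiles with the law of $X$. Their average has value at most $\psi(X)$ and converges uniformly to $\mathbb E[X|\mathcal G]$. This proves (a). In (b), $\mathbb E[X_n|X]\to X$ uniformly, so (a) gives the general case. For (c), replace the other coordinates by their positive parts and use (P2). ∎

Consider the simplest problem in which a plan can be reconsidered. With probability $1-\pi$ the outcome is $Z$. With probability $\pi$ the decision maker reaches a node at which she chooses from a finite menu of profiles. This is an instance of the model of Chen et al. (2015), with one extra initial period in which only information arrives.

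**Definition 2** *A target criterion is* consistent under target revision *if, for every $\pi$, every $Z$ and every finite menu $\mathcal M\subset\mathcal V^T$, there is $\tau\in\mathbb R^T$ such that*

$$\operatorname*{arg\,min}_{Y\in\mathcal M}\psi(Y-\tau)\ \subseteq\ \operatorname*{arg\,min}_{Y\in\mathcal M}\psi(Y\oplus_\pi Z).$$

The revision may depend on the whole problem, and no formula or regularity is imposed on it. The inclusion cannot usefully be weakened to a nonempty intersection, because unreachable targets make all choices tie at $\infty$.

## The consistent criteria

**Definition 3** *For $U\in\mathcal V$ and $2\le p<\infty$, let*

$$D_p(U)=\sup_{b\ge0}\{\mathbb E(b-U)_+^p-b^p\},\qquad R(U)=\inf\{\alpha>0:\mathbb Ee^{-U/\alpha}\le1\},$$

*with $\inf\emptyset=\infty$. Define $\Psi_p(X)=\big(\sum_tD_p(X_t)\big)^{1/p}$ and $\Psi_\infty(X)=\max_tR(X_t)$.*

The expectation in $D_p$ is a lower partial moment (Fishburn 1977), taken at an endogenous threshold. We write $\Psi_p(\cdot\,|\mathcal G)$ for $\Psi_p$ evaluated under the conditional law.

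**Proposition 1** *For $p\in[2,\infty]$, $\Psi_p$ is a target criterion. For every finite $\sigma$-algebra $\mathcal G$,*

$$\begin{aligned}\Psi_p(X)^p&=\min_S\big\{\Psi_p(S)^p+\mathbb E[\Psi_p(X-S|\mathcal G)^p]\big\}\qquad(p<\infty),\\ \Psi_\infty(X)&=\min_S\ \max\big\{\Psi_\infty(S),\ \|\Psi_\infty(X-S|\mathcal G)\|_\infty\big\},\end{aligned}\tag{1}$$

*where $S$ ranges over $\mathcal G$-measurable profiles. If $\alpha=\Psi_p(X)<\infty$, a minimizer is*

$$S_t=\begin{cases}b_t-\big(\mathbb E[(b_t-X_t)_+^{p-1}|\mathcal G]\big)^{1/(p-1)},&p<\infty,\\ -\alpha\log\mathbb E[e^{-X_t/\alpha}|\mathcal G],&p=\infty,\end{cases}\tag{2}$$

*where $b_t\ge0$ solves $\mathbb E(b_t-X_t)_+^{p-1}=b_t^{p-1}$. When $\alpha=0$ we take $S=0$.*

**Proof :** Let $p<\infty$. The function $k(b)=\|(b-U)_+\|_{p-1}-b$ is continuous, and it is nonincreasing by Minkowski's inequality. Moreover, $k(0)\ge0$ and $k(\infty)=-\mathbb EU$. The derivative of $\mathbb E(b-U)_+^p-b^p$ has the sign of $k(b)$, so every root of $k$ attains $D_p(U)$. A root exists if $\mathbb EU>0$, if $U=0$, or if $\mathbb EU=0$ and $p=2$. In all other cases a Taylor expansion as $b\to\infty$ gives $D_p(U)=\infty$.

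As a supremum, $D_p$ is convex, nonincreasing and lower semicontinuous. It is homogeneous of degree $p$ and vanishes exactly when $U\ge0$. Thus $\Psi_p$ is the gauge of a convex set, and (P1)–(P8) follow.

For any $\mathcal G$-measurable $S$ and any $b\ge0$, using the threshold $(b-S_t)_+$ in the conditional index gives

$$\mathbb E[(b-X_t)_+^p|\mathcal G]\le(b-S_t)_+^p+D_p(X_t-S_t|\mathcal G).$$

Take expectations, subtract $b^p$, maximize over $b$ and sum over $t$. This proves "$\le$" in (1). For the choice (2), $b_t$ is a root for $S_t$, and $b_t-S_t$ is conditionally a root for $X_t-S_t$. Therefore

$$D_p(S_t)+\mathbb ED_p(X_t-S_t|\mathcal G)=\mathbb E(b_t-X_t)_+^p-b_t^p=D_p(X_t).$$

Now let $p=\infty$. The index $R$ is the gauge of the closed convex set $\{U:\mathbb Ee^{-U}\le1\}$, which gives (P1)–(P8). For $\alpha>0$, we have $R(U)\le\alpha$ exactly when $\mathbb Ee^{-U/\alpha}\le1$. Both the inequality and its attainment at (2) now follow from

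$$\mathbb Ee^{-X_t/\alpha}=\mathbb E\big[e^{-S_t/\alpha}\,\mathbb E[e^{-(X_t-S_t)/\alpha}|\mathcal G]\big].\qquad∎$$

The chain rule (1) splits total risk into two parts: the risk that the revised targets fall below the original ones, and the risk that consumption falls below the revised targets. For $p=2$ and $\mathbb EU=0$ we have $D_2(U)=\operatorname{Var}U$, and (1) reduces to the law of total variance. For $\mathbb EU>0$, $D_2(U)$ is the variance left after truncating $U$ from above to mean zero. A related truncation appears in Maccheroni et al. (2009).

**Theorem 1** *Let $T\ge2$. A target criterion $\psi$ is consistent under target revision if and only if there are $p\in[2,\infty]$ and $c_1,\dots,c_T>0$ such that*

$$\psi(X)=\Psi_p(c_1X_1,\dots,c_TX_T)\qquad\text{for all }X\in\mathcal V^T.$$

The main work is to extract a single loss function from Definition 2.

**Proposition 2** *Let $T\ge2$, and let $\psi$ be a target criterion that is consistent under target revision. Then $\psi_t(U)>0$ whenever $\mathbb P(U<0)>0$. Moreover, there are $p\in(1,\infty]$ and a convex nonincreasing $\ell:\mathbb R^T\to\mathbb R$, with $\ell(0)=0$ and $\ell(x)\ge-\sum_tx_t$, such that*

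$$\mathbb E\ell(X)=\min_{\tau\in\mathbb R^T}\{\ell(\tau)+\Phi(X-\tau)\}\qquad\text{for all }X.\tag{3}$$

*Here $\Phi=\psi^p$ if $p<\infty$. If $p=\infty$, then $\Phi$ is $0$ on $\{\psi\le1\}$ and $\infty$ elsewhere.*

**Proof :** See Appendix. ∎

**Proof of Theorem 1 :** For sufficiency we may take $c_t=1$, by a change of units. Let $X\in\mathcal M$ be optimal ex ante. If its value is infinite, any $\tau$ works. Otherwise apply (2) to $X\oplus_\pi Z$, with $\mathcal G$ generated by the branch, and let $\tau$ be the value of $S$ on the first branch. By (1), $\Psi_p(Y-\tau)\le\Psi_p(X-\tau)$ implies $\Psi_p(Y\oplus_\pi Z)\le\Psi_p(X\oplus_\pi Z)$.

For necessity we solve equation (3).

*Separability.* Fix $x\in\mathbb R^T$, periods $r\ne t$, and $U,U'\in\mathcal V$ with $\mathbb EU'=0$. Let $x+s$ attain (3) for $X=x+Ue_t+U'e_r$. Lemma 1(a) gives $s_j\le0$ for $j\ne t$. By monotonicity of $\ell$, Lemma 1(c) and (3),

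$$\mathbb E\ell(x+Ue_t+U'e_r)\ge\ell(x+s_te_t)+\Phi((U-s_t)e_t)\ge\mathbb E\ell(x+Ue_t).\tag{4}$$

Let $(U,U')$ equal $(u_1,z)$ or $(u_2,-z)$ with equal probabilities, and put $f_i(y)=\ell(x+u_ie_t+ye_r)$. Applying (4) at $x+ye_r$ gives

$$f_1(y+z)+f_2(y-z)\ge f_1(y)+f_2(y)\qquad\text{for all }y,z.$$

Hence $f_1'=f_2'$ almost everywhere, and $f_1-f_2$ is constant. All mixed differences of $\ell$ therefore vanish, so $\ell(x)=\sum_t\ell_t(x_t)$ with $\ell_t(y)=\ell(ye_t)$. Taking $x=0$ and $U'=0$ in (4) also gives

$$\mathbb E\ell_t(U)=\min_{s\in\mathbb R}\{\ell_t(s)+\Phi((U-s)e_t)\}.\tag{5}$$

Each $\ell_t$ is nonconstant, since $\ell_t(y)\ge-y$. It is thus strictly decreasing on an interval $(-\infty,\beta_t)$, with $\beta_t\le\infty$, and constant thereafter.

*The case $p<\infty$.* First, $\ell_t$ is strictly convex on $(-\infty,\beta_t)$. Suppose it were affine on a subinterval $[y-d,y+d]$, and let $U=y\pm d$ with equal probabilities. A minimizer in (5) has $s\le y$ and $\ell_t(y)=\ell_t(s)+\Phi((U-s)e_t)$. This forces $s=y$ and $\psi_t(U-y)=0$, contrary to Proposition 2.

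Next, (3) implies

$$\Phi(W)\ge\mathbb E\ell(x+W)-\ell(x)\qquad\text{for all }x,W.\tag{6}$$

We claim that equality holds if, for each $t$, we have $x_t<\beta_t$ and the convex function

$$s\mapsto\ell_t(x_t+s)+\mathbb E\ell_t(x_t+W_t-s)\tag{7}$$

is minimized at $0$. That minimizer is unique, by strict convexity near $0$. So for every nonzero $s\in\mathbb R^T$, (6) gives

$$\ell(x+s)+\Phi(W-s)\ge\ell(x+s)+\mathbb E\ell(x+W-s)-\ell(x)>\mathbb E\ell(x+W).$$

The minimum in (3) for $X=x+W$ must then be attained at $\tau=x$, which proves the claim. Note that (7) is automatically minimized at $0$ when $W_t=0$.

Fix $t$, and fix $x$ with $x_j<\beta_j$ for all $j$ and $\ell_t$ differentiable at $x_t$. Put $u(y)=\ell_t(x_t+y)-\ell_t(x_t)$ and $g=u'(0)$. For differentiability points $y_-<0<y_+$ we have $u'(y_-)<g<u'(y_+)$. Choose $U$ supported on $\{y_-,y_+\}$ with $\mathbb Eu'(U)=g$. The claim gives $\Phi(Ue_t)=\mathbb Eu(U)$. By (6), $\mathbb Eu(\lambda U)\le\lambda^p\,\mathbb Eu(U)$ for all $\lambda>0$. Differentiating at $\lambda=1$ yields

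$$\mathbb E[Uu'(U)-pu(U)]=0.$$

Thus $(yu'(y)-pu(y))/(u'(y)-g)$ takes the same value at $y_-$ and $y_+$. These points are arbitrary, so the ratio is a constant $\kappa$, and

$$(y-\kappa)u'(y)=pu(y)-\kappa g\qquad\text{almost everywhere.}$$

Since $u$ is locally Lipschitz, $u-\kappa g/p$ is a multiple of $|y-\kappa|^p$ on each side of $\kappa$. Convexity and monotonicity force the multiple on the right to vanish. Hence $\beta_t<\infty$ and $\ell_t(y)=C_t(\beta_t-y)_+^p+\text{const}$, with $C_t>0$.

With $b_t=\beta_t-x_t\ge0$, inequality (6) becomes

$$\Phi(W)\ge\sum_tC_t\big[\mathbb E(b_t-W_t)_+^p-b_t^p\big].\tag{8}$$

By the claim, equality holds if every $b_t$ is positive and satisfies $\mathbb E(b_t-W_t)_+^{p-1}=b_t^{p-1}$.

Suppose $p<2$. Let $W=Ue_1$, where $U=-1$ with probability $2^{1-p}$ and $U=1$ otherwise. Equality holds in (8) at $b=\mathbf 1$. Raising $b_1$ by a small $d>0$ changes the right side by $C_1(1-2^{1-p})d^p+O(d^2)>0$, a contradiction. So $p\ge2$.

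Now suppose $\mathbb EW_t>0$ for all $t$. By (P2), we may replace each nonnegative coordinate by zero. Every coordinate then has a positive root $b_t$, as in the proof of Proposition 1. Thus (8) gives $\Phi(W)=\sum_tC_tD_p(W_t)$. Right continuity extends this to $\mathbb EW\ge0$, and otherwise both sides are infinite. Take $c_t=C_t^{1/p}$.

*The case $p=\infty$.* Let $\operatorname{ce}(U)=\max\{s:\psi_t(U-s)\le1\}$. By (5),

$$\mathbb E\ell_t(y+U)=\ell_t(y+\operatorname{ce}(U))\qquad\text{for all }y.\tag{9}$$

By (P5) and (P8), some $U$ with $\mathbb P(U<0)>0$ has $\operatorname{ce}(U)\ge0$. If $\beta_t$ were finite, this $U$ would violate (9) at $y=\beta_t$. So $\ell_t$ is strictly decreasing.

Equation (9) is now the classical condition of constant absolute risk aversion (Pratt 1964). To solve it without assuming smoothness, define $u$ and $g$ as before. Choose $U$ on two differentiability points $y_-<0<y_+$ with $\mathbb Eu(U)=0$. Then $\operatorname{ce}(U)=0$, and differentiating (9) gives $\mathbb Eu'(U)=g$. Hence $u'=g-c_tu$ almost everywhere for some constant $c_t$, and convexity gives $c_t\ge0$. If $c_t=0$, then $\psi_t\le1$ on all variables of mean zero. By homogeneity $\psi_t$ would vanish on them, contrary to Proposition 2. So $\ell_t(y)$ is a positive multiple of $e^{-c_ty}-1$, and

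$$\psi_t(U)\le1\iff\mathbb Ee^{-c_tU}\le1.$$

Finally, suppose $\mathbb Ee^{-c_tW_t}=1$ for all $t$, and let $\tau$ attain (3) for $W$. Then $\ell(\tau)=0$ and $\psi(W-\tau)\le1$. Lemma 1(c) gives $\tau\le0$, so $\tau=0$ and $\psi(W)\le1$. By (P1) and Lemma 1(c), it follows that $\psi(W)\le1$ exactly when $\max_tR(c_tW_t)\le1$. Homogeneity completes the proof. ∎

**Corollary 1** *For $T\ge2$, no law invariant, nondegenerate CSR criterion is consistent under target revision.*

**Proof :** Choose $U,U'$ with $\psi_1(U)=\psi_2(U')=1$. Additivity gives $\psi(Ue_1+U'e_2)=2$, whereas Theorem 1 requires $2^{1/p}\le\sqrt2$. ∎

# 3 Revising targets in dynamic decision problems

Definition 2 concerns a single decision node. The criteria that pass this test also work on every finite scenario tree.

Consider such a tree, with positive probabilities that do not depend on the decisions. The decisions available at a node may depend on the node and on earlier decisions. Each policy generates a profile $X$. This covers joint operational and financing decisions, and no convexity is assumed. Start with $\tau=0$ at the root, and proceed as follows at each node.

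1. Choose any continuation plan that minimizes $\Psi_p(X-\tau\mid\text{node})$.
2. Execute the current decision of that plan.
3. Compute $S$ from (2), applied to the conditional law of $X-\tau$ and the partition into successors. Pass the revision $\tau+S$ to the successors.

Later decisions are bound only by the revised targets, which play a role similar to the promised utilities of Spear and Srivastava (1987).

**Theorem 2** *Let $p\in[2,\infty]$. Suppose the pre-committed optimal value is finite and the minima in step 1 are attained. Then the executed policy minimizes $\Psi_p$ at the root, however ties are broken.*

**Proof :** By (1), finiteness of the optimal value passes from each node to its successors. We show by backward induction that the executed continuation is optimal at every node for that node's targets. This is clear at terminal nodes.

At any other node, let $X$ be the planned profile and $Y$ the executed one. They share the current decision, so the continuation of $X$ is feasible at every successor. By induction, at each successor,

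$$\Psi_p(Y-\tau-S\mid\text{successor})\le\Psi_p(X-\tau-S\mid\text{successor}).$$

Since $S$ attains (1) for $X-\tau$, we obtain $\Psi_p(Y-\tau\mid\text{node})\le\Psi_p(X-\tau\mid\text{node})$. ∎

**Remark :** Past periods drop out of step 1. Their excesses over the revised targets are known constants, which are nonnegative because the value is finite, so (P2) applies.

## Financing and the timing of information

Suppose borrowing and saving are unrestricted at zero interest. Let $U$ be total income less total targets, with $\mathbb EU>0$ and $\mathbb P(U<0)>0$. If nothing is learned about $U$ before the last period, earlier excesses must be nonnegative constants, and the optimal value is $\Psi_p(Ue_T)$. If $U$ is revealed before the first consumption, it can be spread evenly, which gives

$$\Psi_p(U/T,\dots,U/T)=T^{1/p-1}\,\Psi_p(Ue_T).$$

For $T\ge2$, spreading the risk is therefore strictly better than financing at target, and early information has strictly positive value. Under a CSR criterion the two situations have the same value (Chen et al. 2015, Theorem 2).

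# 4 Limitations and discussions

### Two periods are needed

Theorem 1 fails for $T=1$. Consider $\psi(U)=\inf\{\alpha>0:\mathbb E(\alpha-U)_+\le\alpha\}$, the essential riskiness index of Zhang et al. (2019). Suppose $X$ is optimal ex ante with finite value $\alpha$. Put $a=\mathbb E(\alpha-X)_+$ and $\tau=\alpha-a$. Then $\psi(Y-\tau)\le a$ is equivalent to $\mathbb E(\alpha-Y)_+\le a$, so this revision satisfies Definition 2.

This index is not in our family. It is unchanged by mixing with zero, which rules out $p<\infty$. It is finite on a fair coin flip, which rules out $p=\infty$. We have not classified the single-period criteria.

### Correlation across periods

Definition 1 allows $\psi$ to depend on the joint law of the profile, yet every criterion in Theorem 1 depends only on the marginals. A criterion that is sensitive to correlation and consistent under target revision must therefore give up one of (P1)–(P8).

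### Setting targets and computing policies

Formula (2) revises targets but does not choose the initial ones. It also uses a currently optimal plan, and we make no claim about the cost of computing that plan. Finally, necessity in Theorem 1 relies on arbitrary finite menus. Other criteria may admit suitable revisions within a restricted class of operational problems.

# 5 Conclusions

For two or more periods, properties (P1)–(P8) and consistency under target revision determine a criterion up to period weights and one exponent $p\in[2,\infty]$. Period-wise additivity is incompatible with these requirements. Once it is dropped, a target-oriented decision maker can re-optimize at every node of a finite tree and still attain her pre-committed optimum.

# Appendix

## Proof of Proposition 2

Throughout, $T\ge2$ and $\psi$ is a target criterion that is consistent under target revision. We first obtain revisions that do not depend on the menu. Moving risk between periods then produces the exponent $p$. Next we construct rare large losses whose risk is asymptotically unaffected by bounded changes of target. Exchanging arbitrary risks for these losses gives a chain rule, from which we build $\ell$.

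**Lemma 2** *If $\psi(X\oplus_\pi Z)<\infty$, there is $\tau\in\mathbb R^T$ with $a:=\psi(X-\tau)<\infty$ such that*

$$\psi(W)\le a\ \Longrightarrow\ \psi((\tau+W)\oplus_\pi Z)\le\psi(X\oplus_\pi Z).\tag{10}$$

*Any such $\tau$ satisfies*

$$-\tfrac{1-\pi}{\pi}\,\mathbb EZ\le\tau\le\mathbb EX.\tag{11}$$

We call $(\tau,a)$ a *revision* of the branch $X$, and refer to (10) as *substituting* $W$.

**Proof :** Let $r=\psi(X\oplus_\pi Z)$ and $\mathcal B=\{Y:\psi(Y\oplus_\pi Z)>r\}$. For large $N$, Lemma 1(a) shows that $\mathcal B$ contains the constants $\mathbb EX-Ne_t$, $t=1,\dots,T$. Let $F\subset\mathcal B$ be finite and contain these constants. Applying Definition 2 to $F\cup\{X\}$ gives $\tau_F$ with

$$a_F:=\psi(X-\tau_F)<\psi(Y-\tau_F)\qquad\text{for all }Y\in F.$$

Since $a_F<\infty$, we have $\tau_F\le\mathbb EX$. Since $\psi(\mathbb EX-Ne_t-\tau_F)>0$ for each $t$, we also have $\tau_F\ge\mathbb EX-N\mathbf 1$. Ordered by inclusion, the net $(\tau_F,a_F)$ therefore has a cluster point $(\tau,\bar a)\in\mathbb R^T\times[0,\infty]$. By Lemma 1(b), $a\le\bar a$.

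We claim that $\tau+W\notin\mathcal B$ whenever $\psi(W)<\bar a$ or $\psi(W)=0$. Otherwise, by Lemma 1(b), $Y=\tau+W+\epsilon\mathbf 1\in\mathcal B$ for some $\epsilon>0$. Choose $F\ni Y$ with $\tau_F\le\tau+\epsilon\mathbf 1$ and $a_F\ge\psi(W)$. Then $\psi(Y-\tau_F)\le\psi(W)\le a_F$, a contradiction.

Suppose $\bar a=\infty$, and take $W$ with $0<\psi(W)<\infty$. The claim gives $\psi((\tau+sW)\oplus_\pi Z)\le r$ for all $s>0$. Dividing by $s$ and letting $s\to\infty$ yields $\psi(W\oplus_\pi0)=0$. But conditioning on $W$ in Lemma 1(a) gives

$$\psi(W\oplus_\pi0)\ge\pi\psi(W).\tag{12}$$

So $\bar a<\infty$. Now (10) follows by applying the claim to $sW$ and letting $s\uparrow1$. The bounds (11) follow from Lemma 1(a), applied to $X-\tau$ and to $\tau\oplus_\pi Z$. ∎

**Lemma 3** *There is $\gamma\in[0,1]$ such that $\psi_t(U\oplus_\pi0)=\pi^\gamma\psi_t(U)$ for all $t,U,\pi$. If $X$ and $Z$ vanish outside one period $t$, every revision of $X$ satisfies*

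$$\pi^\gamma a\le\psi(X\oplus_\pi Z).\tag{13}$$

**Proof :** Let $f_t(\pi)=\sup\{\psi_t(U\oplus_\pi0):\psi_t(U)\le1\}$. By (12), $f_t(\pi)\ge\pi$.

Suppose $X$ and $Z$ vanish outside period $t$, and let $s\ne t$. By (11), $\tau$ also vanishes outside period $t$. If $a>0$, substitute $aUe_s$ with $\psi_s(U)\le1$, and apply Lemma 1(c) in period $s$. This gives

$$a f_s(\pi)\le\psi(X\oplus_\pi Z).\tag{14}$$

Take $X=Z=U_0e_t$ with $0<\psi_t(U_0)<\infty$. By (11) and (P6), $a>0$ when $\pi$ is near $1$. So $f_s$ is finite near $1$. It is submultiplicative, and hence finite everywhere.

Now let $\psi_t(U)<\infty$, and revise the first branch of $Ue_t\oplus_\pi0$. Here $\tau\ge0$, so $a\ge\psi_t(U)$. By (14) and homogeneity,

$$f_s(\pi)\psi_t(U)\le\psi_t(U\oplus_\pi0)\le f_t(\pi)\psi_t(U).$$

Interchanging $s$ and $t$ shows that all the $f_t$ equal one function $f$, and that both inequalities are equalities. The case $\psi_t(U)=\infty$ follows from (12). Thus $f$ is multiplicative and $f(\pi)\ge\pi$, so $f(\pi)=\pi^\gamma$ with $\gamma\le1$. Now (14) gives (13).

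Suppose $\gamma<0$, and revise one half of $U_0e_t\oplus_{1/2}U_0e_t$. By (13), $a<\psi_t(U_0)$, so $\tau_t<0$. Substitute $0$, and repeat the argument on the other half. The result has finite value and is negative in period $t$, contrary to (P3). ∎

All measures below are finite, nonnegative and finitely supported, and $|\nu|$ denotes total mass. Lemma 3 lets us extend $\psi_t$ to measures on $\mathbb R$ by

$$\psi_t(\nu)=M^\gamma\,\psi_t\big((\nu+(M-|\nu|)\delta_0)/M\big),\qquad M>|\nu|.$$

This does not depend on $M$, and mass at zero is immaterial. Multiplying all masses by $c$ multiplies the value by $c^\gamma$. Multiplying all locations by $c$ multiplies it by $c$.

The value does not increase if we raise atoms, delete mass below zero, add mass above zero, or merge atoms at their barycenter. Let $G$ always denote a measure on $[0,\infty)$. For $x\ge0$, these operations give

$$\psi_t(\nu+k\delta_x)\le\psi_t(\nu+G)\qquad\text{if }|G|\le k\text{ and }\textstyle\int y\,dG\le kx.\tag{15}$$

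Any part of a measure, with any amount of mass at zero added, can be revised as a branch. In (13), the mass of that branch then takes the place of $\pi$.

**Lemma 4** *Fix $t$.*

*(a) $\psi_t(U)>0$ whenever $\mathbb P(U<0)>0$.*

*(b) We have $\gamma<1$. Moreover, there are $L_n\to\infty$ and positive $q_n\to0$ such that*

$$\psi_t(x-L_n1_{E_n})\to m^\gamma$$

*whenever $x>0$ and $\mathbb P(E_n)/q_n\to m\in(0,\infty)$.*

**Proof :** Let $h(\theta)=\psi_t(\frac12\delta_{\theta-1}+\frac12\delta_\theta)$, and take $\theta\in(\frac12,1)$. Suppose $m\delta_{-L}+G$ has finite value, and revise the branch $m\delta_{-L}+m\delta_0$. If $\tau\ge-\theta L$, then $a\ge Lh(\theta)$ and we use (13). If $\tau<-\theta L$, we substitute $0$. In either case,

$$\psi_t(m\delta_{-L}+G)\ge\min\{(2m)^\gamma Lh(\theta),\ \psi_t(2m\delta_{-\theta L}+G)\}.$$

Iterating $n$ times gives

$$\psi_t(m\delta_{-L}+G)\ge\min\Big\{(2m)^\gamma Lh(\theta)\min_{0\le i<n}(2^\gamma\theta)^i,\ \ \psi_t(2^nm\,\delta_{-\theta^nL}+G)\Big\}.\tag{16}$$

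Since $2\theta>1$, the last measure has negative first moment for large $n$, so its value is then infinite.

Every variable of mean zero is a conditional expectation of a symmetric two-point variable. If $h(\frac12)=0$, then $\psi_t$ would take only the values $0$ and $\infty$, contrary to (P8). So $h(\frac12)>0$, and by (P6), $h(\theta)>0$ for some $\theta>\frac12$. Now (16) proves (a). In particular, $h>0$ on $(\frac12,1)$.

For (b), let $K=\inf_G\psi_t(\delta_{-1}+G)$, which is finite by (P8). By scaling,

$$\psi_t(\nu)\ge Km^\gamma L\qquad\text{if }\nu\text{ has mass }m>0\text{ at }-L<0.\tag{17}$$

If $\gamma>0$, choosing $\theta$ with $2^\gamma\theta\ge1$ in (16) shows that $K>0$.

*The case $\gamma=1$ is impossible.* Merging the negative atoms and using (17) gives $\psi_t(\nu)\ge K\int(-y)_+\,d\nu$. Choose $G$ with $\psi_t(\delta_{-1}+G)<5K/4$, and revise the branch $\delta_{-1}+\delta_0$. Write $\tau=-\theta$, so that $\theta\ge\frac12$ by (11). Substituting $0$ gives $2\theta K<5K/4$. Hence $a=h(\theta)\ge h(\frac34)$.

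The variable with values $\frac3{4r},-\frac1{4r},0$ and probabilities $\frac r2,\frac r2,1-r$ has value $h(\frac34)$, so we may substitute it. As $r\downarrow0$, the integral of $(-y)_+$ under the resulting measure tends to $2\theta+\frac14\ge\frac54$. This contradicts the choice of $G$.

*The case $0<\gamma<1$.* Take $q_n=1/n$ and $L_n=n^\gamma/K$, and write $r_n=\mathbb P(E_n)$. By (17),

$$\psi_t(x-L_n1_{E_n})\ge Kr_n^\gamma(L_n-x)\to m^\gamma.$$

For the upper bound, fix $G$. Multiply the masses of $\delta_{-1}+G$ by $r_n$ and its locations by $L_n$. Since $r_nL_n\to0$, the nonnegative part has mass and first moment tending to zero. By (15), for large $n$,

$$\psi_t(x-L_n1_{E_n})\le r_n^\gamma L_n\,\psi_t(\delta_{-1}+G).$$

Let $n\to\infty$ and take the infimum over $G$.

*The case $\gamma=0$.* We first show that $K=0$. Suppose not. Fix $U_0$ with $\psi_t(U_0)=K$, and then $\eta>0$ with $\mathbb E(-\eta-U_0)_+>2\eta$. Choose $G$ with $\psi_t(\delta_{-1}+G)\le K(1+\eta)$.

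Revise the branch $\frac12\delta_{-1}+G$, whose mass is $k\ge\frac12$. By (11), (17) and (13), $\tau\ge0$ and $K(1+\tau)\le a\le K(1+\eta)$. Thus $\tau\le\eta$ and $a\ge K$. Substituting $U_0$ shows that

$$\tfrac12\delta_{-1}+k\,\mathrm{Law}(\eta+U_0)$$

has value at most $K(1+\eta)$. In this measure, revise the branch consisting of $\frac12\delta_{-1}$ and all nonnegative atoms. By (17) and (13), its target is again at most $\eta$. Substituting $0$ gives a measure of finite value whose first moment is at most

$$(k+\tfrac12)\eta-k\,\mathbb E(-\eta-U_0)_+<0.$$

This contradicts Lemma 1(a), so $K=0$.

Now fix an integer $j\ge2$. Choose $n$ with $2^n\ge8j^4$, and $\theta\in(\frac12,1)$ with $\theta^n>1-1/j$. Then choose $L>j$ so large that

$$s:=\theta^n(1-j/L)\ge1-1/j\qquad\text{and}\qquad sLh(\theta)\ge1.$$

Put $F(r)=\psi_t(r\delta_{-L}+\delta_{1/j})$. Since $K=0$, (15) gives $F(r)\le1$ for small $r$. Also, $F(r)=\infty$ for $r>1/(jL)$. So there is $q>0$ with $F(2jq)\le1<F(4jq)$, and necessarily $jq\le\frac12$.

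Let $x\in[1/j,j]$ and $\mathbb P(E)\in[q/j,jq]$. Then

$$\psi_t(x-L1_E)\le\psi_t(jq\,\delta_{-L}+\tfrac12\delta_{1/j})=F(2jq)\le1.$$

In the other direction, (16) and scaling give

$$\psi_t(x-L1_E)\ge\psi_t\big(\tfrac qj\delta_{j-L}+\delta_j\big)\ge\min\big\{1,\ s\,\psi_t(4jq\,\delta_{-L}+4j^22^{-n}\delta_{j/s})\big\}.$$

The last positive atom has mass at most $1$ and first moment at most $1/j$. By (15), the right side is at least $\min\{1,sF(4jq)\}\ge1-1/j$. The pairs $(L,q)$, indexed by $j$, are the required sequences. ∎

Set $p=1/\gamma\in(1,\infty]$, and define $\Phi$ as in Proposition 2.

**Lemma 5** *For all $X,Z,\pi$,*

$$\Phi(X\oplus_\pi Z)=\min_\tau\{\Phi(\tau\oplus_\pi Z)+\pi\Phi(X-\tau)\}.\tag{18}$$

**Proof :** *Rare bounded changes.* For fixed $C,\epsilon>0$, we have $\psi_t(\epsilon-C1_E)\to0$ as $\mathbb P(E)\to0$. Indeed, given $s>0$, Lemma 4(b) provides $n$ with $sL_n\ge C$ and $\psi_t(\epsilon-sL_n1_E)\le2s$ whenever $\mathbb P(E)\le q_n$. By subadditivity, if $X_n-Y_n$ is uniformly bounded and $\mathbb P(X_n\ne Y_n)\to0$, then

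$$\psi(X_n+\epsilon\mathbf 1)\le\psi(Y_n)+o(1).\tag{19}$$

*Rare large losses.* From now on, $L_n$ and $q_n$ are the sequences for period $1$. Say that events $E_n$ have *weight* $m$ if $\mathbb P(E_n)/q_n\to m>0$, and put $H_n=L_n1_{E_n}e_1$. By Lemmas 1(c) and 4(b), for any constant $C$,

$$(Y_n)_1\le C-L_n1_{E_n}\ \text{ for all large }n\quad\Longrightarrow\quad\liminf\psi(Y_n)\ge m^\gamma.\tag{20}$$

We claim that for every profile $V$ and all $k,\epsilon>0$,

$$\psi(V)<k^\gamma\ \Longrightarrow\ \limsup\psi(V+\epsilon\mathbf 1-H_n)\le(k+m)^\gamma,\tag{21}$$

$$\psi(V)>k^\gamma\ \Longrightarrow\ \liminf\psi(V-H_n)\ge(k+m)^\gamma.\tag{22}$$

Let $V^{(n)}=V\oplus_{1-\mathbb P(E_n)}(-L_ne_1)$. The law of $V$ given $E_n^c$ converges to the law of $V$. So $V^{(n)}$ has a version that differs from $V-H_n$ by a bounded amount, on an event of vanishing probability. This lets us compare the two by (19).

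To prove (21), take events $F_n$ of weight $k$, disjoint from $E_n$. The value of $(\epsilon-L_n1_{E_n\cup F_n})e_1$ tends to $(k+m)^\gamma$. Revise its branch on $E_n^c$. For large $n$, (11) gives $0\le\tau_n\le\epsilon e_1$, and (20) gives $\liminf a_n\ge k^\gamma$. We may therefore substitute $V$, which yields $\limsup\psi(V^{(n)}+\epsilon\mathbf 1)\le(k+m)^\gamma$. By (19), this proves (21) with $2\epsilon$ in place of the arbitrary $\epsilon$.

To prove (22), choose $\epsilon$ so that $\bar V=V+\epsilon\mathbf 1$ has $\psi(\bar V)>k^\gamma$. By (19), $\psi(\bar V^{(n)})\le\psi(V-H_n)+o(1)$. Whenever $\psi(\bar V^{(n)})$ is finite, revise its branch $\bar V$. By (11), $0\le\tau_n\le\mathbb E\bar V$, so $a_n\ge\psi(\bar V)>k^\gamma$. For large $n$ we may substitute $(1-L_n1_{F_n})e_1$, with $F_n$ of weight $k$. The result satisfies the hypothesis of (20) with weight $k+m$. This proves (22).

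*The upper bound in (18).* Fix $x\in\mathbb R^T$, and let $V=x\oplus_\pi Z$ and $W=X-x$. Suppose $\psi(V)<k^\gamma$ and $\psi(W)<m^\gamma$. Take events $E_n$ of weight $\pi m$ inside the first branch. By (21), $V+\epsilon\mathbf 1-H_n$ has finite value for large $n$, so we can revise its first branch.

By (11), the targets $\tau_n$ are bounded below and are at most $x+\epsilon\mathbf 1$. Conditionally on the branch, the events $E_n$ have weight $m$, so $\liminf a_n\ge m^\gamma$ by (20). Substituting $W$ and using (21) gives

$$\psi((X\oplus_\pi Z)+\epsilon\mathbf 1)\le(k+\pi m)^\gamma.$$

Let $\epsilon\downarrow0$. If $\gamma>0$, let $k\downarrow\Phi(V)$ and $m\downarrow\Phi(W)$. If $\gamma=0$ and $\psi(V),\psi(W)\le1$, apply the result to $sX,sZ,sx$ and let $s\uparrow1$. In both cases, $\Phi(X\oplus_\pi Z)\le\Phi(V)+\pi\Phi(W)$.

*Attainment.* We may assume that the left side of (18) is finite. Let $(\tau,a)$ be a revision of $X$, and put $V=\tau\oplus_\pi Z$. Substituting $0$ gives $\psi(X\oplus_\pi Z)\ge\psi(V)$.

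If $a>m^\gamma$, we may also substitute $(\epsilon-L_n1_{F_n})e_1$ for large $n$, with $F_n$ of weight $m$. The result is at most $V+\epsilon\mathbf 1-H_n$, where the loss events have weight $\pi m$. By (20), $\psi(X\oplus_\pi Z)\ge(\pi m)^\gamma$. If in addition $\psi(V)>k^\gamma$, then (22), with $\epsilon$ small, gives $\psi(X\oplus_\pi Z)\ge(k+\pi m)^\gamma$.

For $\gamma>0$, these three bounds give $\Phi(X\oplus_\pi Z)\ge\Phi(V)+\pi a^p$. For $\gamma=0$, they show that $a>1$ implies $\psi(X\oplus_\pi Z)\ge1$. Revisions scale with the profile, so $a\le\psi(X\oplus_\pi Z)\le1$. In both cases $\tau$ attains (18). ∎

**Construction of $\ell$.** Take $Z=0$ in (18). Only $\tau\ge0$ can give a finite value, so $\Phi(X\oplus_\pi0)=\pi\Phi(X)$. As before, $\Phi$ extends to measures on $\mathbb R^T$. The extension ignores mass at zero and satisfies $\Phi(c\nu)=c\Phi(\nu)$ for $c>0$. Equation (18) becomes

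$$\Phi(\nu+m\,\mathrm{Law}(X))=\min_\tau\{\Phi(\nu+m\delta_\tau)+m\Phi(X-\tau)\}.\tag{23}$$

Taking $\tau=0$ shows that $\Phi$ is subadditive on measures. Write $\sigma(x)=\sum_tx_t$ and $\sigma(\rho)=\int\sigma\,d\rho$, and define

$$\Lambda(\nu)=\inf_\rho\{\Phi(\nu+\rho)+\sigma(\rho)\},\qquad\ell(x)=\Lambda(\delta_x),$$

where $\rho$ ranges over all measures.

The functional $\Lambda$ is subadditive and positively homogeneous. Lemma 1(a) gives $\Lambda(\nu)\ge-\sigma(\nu)$. By (19), $\Phi(\delta_x+N\delta_{\mathbf 1})<\infty$ for large $N$, so $\Lambda$ is finite. Also $\ell(0)=0$, and $\ell$ is nonincreasing. By Lemma 1(a) and subadditivity,

$$\ell(\mathbb EX)\le\Lambda(\mathrm{Law}(X))\le\mathbb E\ell(X).$$

Hence $\ell$ is convex and continuous.

We next show that $\Lambda$ is additive. Suppose $\Phi(\nu+m\delta_x+\rho)<\infty$. Apply (23) to the branch $m\delta_x+N\delta_0$, and let $\tau_N$ be a minimizer. Lemma 1(a) shows that $(m+N)\tau_N$ is bounded, so $\tau_N\to0$ as $N\to\infty$. By the definition of $\Lambda$,

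$$\begin{aligned}\Phi(\nu+m\delta_x+\rho)+\sigma(\rho)&=\Phi(\nu+\rho+(m+N)\delta_{\tau_N})+\Phi(m\delta_{x-\tau_N}+N\delta_{-\tau_N})+\sigma(\rho)\\&\ge\Lambda(\nu)+m\,\ell(x-\tau_N)-m\,\sigma(\tau_N).\end{aligned}$$

Let $N\to\infty$ and take the infimum over $\rho$. Together with subadditivity, this gives $\Lambda(\nu+m\delta_x)=\Lambda(\nu)+m\ell(x)$. Hence $\Lambda(\nu)=\int\ell\,d\nu$. Using (23) once more,

$$\mathbb E\ell(X)=\inf_\rho\min_\tau\{\Phi(\rho+\delta_\tau)+\sigma(\rho)+\Phi(X-\tau)\}=\inf_\tau\{\ell(\tau)+\Phi(X-\tau)\}.$$

By Lemma 1(a), (P2) and the monotonicity of $\ell$, the last infimum may be restricted to the box $\min X_t\le\tau_t\le\mathbb EX_t$. It is attained there by Lemma 1(b). This proves (3), and Lemma 4(a) supplies the remaining assertion of Proposition 2. ∎
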